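# The Gap to the Shannon Bound in the Curved Regime of Lossy Gray-Wyner Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the Shannon lower bound $L$ of Sula and Gastpar lies from the optimal common rate of the lossy Gray-Wyner network. The source has unit variances, correlation $\rho\in(0,1)$ and finite differential entropy. The mean-squared error $\Delta$ and the private sum-rate $R_p$ lie in the curved regime $1-\rho<\Delta e^{R_p}<1$. Let $R$ be the rate-distortion function of $(X+Y)/\sqrt2$ at distortion $2\Delta e^{R_p}+\rho-1$. The common rate is at least $L+c\,(R-L)$, where $c>0$ is explicit. It is at most $R$ if the source is exchangeable or $R_p$ is at least one bit. For every $R_p>0$ in this regime, neither coefficient can be improved. As a consequence, only additive Gaussian "channel" sources attain $L$.

## I. Introduction

In the network of Gray and Wyner [1], one encoder describes a correlated pair $(X,Y)$ to two decoders, using a message seen by both and a private message for each. The rate region is a union over an auxiliary random variable, and evaluating it is a non-convex problem. For Gaussian sources, parts of the region were found in [2], [3], the trade-off between common rate and private sum-rate in [4], and the entire region in [5].

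For general sources, Sula and Gastpar [6] bounded this trade-off in terms of the entropy power and the correlation coefficient; see also their later account [7, Theorem 7]. Their lower bound is attained by additive Gaussian "channel" sources up to a critical private rate, which extends the computation of Wyner's common information in [8]. Larger private rates are marked by a question mark in [6, Fig. 2]. This leaves open whether the bound is attained anywhere else, and how much it loses when it is not.

We answer both questions on the curved part of the trade-off, for sources of finite differential entropy:

- We raise the lower bound by an explicit fraction of its distance to a point-to-point rate-distortion function. That function is an upper bound when the source is exchangeable or the private sum-rate is at least one bit.
- At every positive private sum-rate, we construct sources showing that the fraction is the best possible, and others that approach the upper bound.
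- We show that the bound of [6] is attained at a positive common rate only by additive Gaussian "channel" sources. For a finite constellation in positively correlated noise, the trade-off leaves the bound quadratically at the critical rate.

### A. Organization

Section II fixes the setting. Section III recalls the known bounds and introduces the gap that governs their accuracy. Section IV contains the new bounds, and Section V shows that they are sharp. Section VI treats additive Gaussian "channel" sources. The proofs are in the appendices.

## II. Problem Statement

Throughout, $(X,Y)\sim P$ has zero means, unit variances, correlation coefficient $\rho\in(0,1)$, and a density with $h(X,Y)>-\infty$. A negative correlation is handled by changing the sign of $Y$. Logarithms are natural, and auxiliary variables take values in standard Borel spaces.

Both decoders must achieve mean-squared error $\Delta>0$. As in [6], the least common rate at private sum-rate $R_p\ge0$ is

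$$R_c(R_p)=\inf_{W:\;R_{X|W}(\Delta)+R_{Y|W}(\Delta)\le R_p}I(X,Y;W),\tag{1}$$

where $R_{X|W}(\Delta)=\inf\{I(X;\hat X|W):\mathbb E(X-\hat X)^2\le\Delta\}$. We call $W$ *admissible* if it meets the constraint in (1). Our results concern the curved regime

$$1-\rho<t<1,\qquad t:=\Delta e^{R_p}.\tag{2}$$

For $t\ge1$ the common rate is zero. For $t\le1-\rho$ the bounds of [6] are straight lines, and we do not treat that range.

We use the rotated coordinates

$$U=\frac{X+Y}{\sqrt2},\qquad V=\frac{X-Y}{\sqrt2},$$

and the parameters

$$r=1-\frac{1-\rho}{t},\qquad v=t(1-r)=1-\rho,\qquad s=t(1+r)=2t+\rho-1.$$

Thus $0<r<\rho$, $\mathbb EV^2=v$, $s+v=2t$ and $s<\mathbb EU^2=1+\rho$.

Let $\mathcal A_t$ be the set of laws of $(\theta+Z_x,\theta+Z_y)$, where $\theta$ is any real random variable independent of

$$(Z_x,Z_y)\sim\mathcal N(0,K),\qquad K=t\begin{pmatrix}1&r\\ r&1\end{pmatrix}.$$

These are the additive Gaussian "channel" laws with noise variance $t$. In the coordinates $(U,V)$, they are the mixtures over $a\in\mathbb R$ of

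$$\gamma_a:=\mathcal N(a,s)\otimes\mathcal N(0,v).$$

## III. Shannon Bounds and the Rate-Distortion Gap

The conditional rate-distortion function satisfies [6, Lemma 1]

$$h(X|W)-\frac12\log(2\pi e\Delta)\le R_{X|W}(\Delta)\le\frac12\log^+\frac{\mathbb E[\mathrm{Var}(X|W)]}{\Delta}.\tag{3}$$

In the regime (2), [6, Theorem 1] states that

$$\max\{L,0\}\le R_c(R_p)\le\frac12\log\frac{1+\rho}{s},\tag{4}$$

where, with $N(X,Y)=e^{h(X,Y)}/(2\pi e)$,

$$L:=\frac12\log\frac{N^2(X,Y)}{(1-\rho)(2\Delta e^{R_p}+\rho-1)}=h(X,Y)-\log\big(2\pi e\sqrt{sv}\big).$$

The two sides of (4) coincide for a Gaussian source.

Let $R_U$ be the mean-squared error rate-distortion function of $U$, and define

$$\Gamma:=R_U(s)-L.$$

Unlike (1), evaluating $\Gamma$ requires only a convex minimization for a scalar source.

**Lemma 1.** *In the regime (2), the following hold.*

*(a) $\Gamma\ge\inf_{Q\in\mathcal A_t}D(P\|Q)\ge0$.*

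*(b) $\Gamma=0$ if and only if $P\in\mathcal A_t$.*

*(c) There is $\lambda\in[0,1]$ such that*

$$R_U(u)+\lambda\,\frac{u-s}{2s}\ge R_U(s)\qquad\text{for all }u>0.\tag{5}$$

See Appendix A. Parts (a) and (b) adapt the classical analysis of equality in Shannon's lower bound [9].

## IV. Main Result

**Theorem 2.** *For every source as in Section II and every $(\Delta,R_p)$ in the regime (2),*

$$R_c(R_p)\ge L+c\,\Gamma,\qquad c:=\frac{r(1-r)}{1+r}=\frac{(1-\rho)(t+\rho-1)}{t\,(2t+\rho-1)}.\tag{6}$$

*If in addition $\mathbb E[V|U]=0$ or $R_p\ge\log2$, then*

$$R_c(R_p)\le L+\Gamma=R_U(s).\tag{7}$$

The two bounds are proved in Appendices B and C. The condition $\mathbb E[V|U]=0$ holds for every exchangeable source.

*Remark 1.* Shannon's upper bound gives $R_U(s)\le\frac12\log\frac{1+\rho}{s}$, so (7) also improves the right side of (4). Whenever (7) applies, the error $R_c(R_p)-L$ is determined up to the factor $c$, which depends on the source only through $\rho$.

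*Remark 2.* The proof also applies to the relaxed Wyner common information. For $0<r<\rho$, with $t=(1-\rho)/(1-r)$, it gives

$$\inf_{W:\;I(X;Y|W)\le-\frac12\log(1-r^2)}I(X,Y;W)\ \ge\ L+(1-r)\Gamma.\tag{8}$$

The bound in [10, Theorem 3] is $\max\{L,0\}$.

*Remark 3.* The lower bound in (4) rests on an entropic form of Gaussian hypercontractivity [11], whose constant is $1+r$. That constant is optimal over all laws. However, the conditional laws produced by an *optimal* auxiliary variable have maximal correlation at most the Lagrange multiplier $q$ (Lemma 6). For such laws, once centered, the constant drops to $1+rq$ (Lemma 7).

The first step uses the link between hypercontractivity and maximal correlation due to Ahlswede and Gács [12], in the mutual-information form of Nair [13]. Conditional maximal correlation appears as a constraint on common information in [14]. The second step follows the Fisher-information method of Carlen and Cordero-Erausquin [15]. It is modeled on Fathi, Indrei and Ledoux [16], who improve the logarithmic Sobolev inequality for centered laws by propagating a spectral gap along the Ornstein-Uhlenbeck flow.

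## V. Extremal Sources

The next theorem shows that the ratio of the true error to $\Gamma$ comes arbitrarily close to both ends of $[c,1]$.

**Theorem 3.** *Fix $\rho$, $\Delta$ and $R_p>0$ satisfying (2). Over the exchangeable sources as in Section II that have correlation $\rho$, $L>0$ and $\Gamma>0$,*

$$\inf\frac{R_c(R_p)-L}{\Gamma}=\frac{r(1-r)}{1+r},\qquad\sup\frac{R_c(R_p)-L}{\Gamma}=1.$$

See Appendix D. The infimum is approached by mixtures of two Gaussians, one of which is rare, distant, and slightly narrower than $\mathcal N(0,K)$. The supremum is approached by rapidly oscillating perturbations of a Gaussian density. Gaussian mixtures were used in a related way by Eldan, Lehec and Shenfeld [17], both as counterexamples and as the reference class for stability of the logarithmic Sobolev inequality.

## VI. Additive Gaussian "Channel" Source

Every law in $\mathcal A_t$ is exchangeable. Hence Theorem 2 and Lemma 1(b) give a converse to [6, Theorem 3].

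**Corollary 4.** *In the regime (2), $R_c(R_p)=L$ if and only if $P\in\mathcal A_t$. Thus the lower bound in (4) is attained exactly when $P\in\mathcal A_t$ or $R_c(R_p)=0$.*

We now turn to the range left open in [6]. Let

$$X=\theta+Z_x,\qquad Y=\theta+Z_y,\tag{9}$$

where $\theta$ has mean zero and variance $\sigma_\theta^2\in(0,\rho]$. The noise is centered Gaussian and independent of $\theta$, with variances $t_0:=1-\sigma_\theta^2$ and covariance $\rho-\sigma_\theta^2$. By [6, Theorem 3], $R_c(R_p)=L$ for $1-\rho\le t\le t_0$.

For this source, $V$ is Gaussian and independent of $U$. Therefore

$$\Gamma=R_U(s)-\Big(h(U)-\frac12\log(2\pi es)\Big)\tag{10}$$

is the gap in the classical Shannon lower bound for $U$.

We say that $\theta$ has a *Gaussian component* if its law is a convolution with a nondegenerate Gaussian law. Such a component can be moved into the noise, which increases $t_0$.

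**Theorem 5.** *Consider the source (9), with $\Gamma$ as in (10).*

*(a) If $\theta$ has no Gaussian component, then for all $t\in(t_0,1)$,*

$$0<c\,\Gamma\le R_c(R_p)-L\le\Gamma.$$

*(b) If $\theta$ takes finitely many values, $\sigma_\theta^2<\rho$ and $\Delta\le t_0$, then*

$$R_c(R_p)-L=\Theta\big((t-t_0)^2\big)\qquad\text{as }t\downarrow t_0,$$

*with constants depending on the source.*

See Appendix E. The theorem locates the trade-off in this range up to the factor $c$ in its distance from $L$. It does not give a closed form.

## Appendix A: Proof of Lemma 1

Let $I(X,Y;W)<\infty$, and let $a(W)$ be an estimate of $U$ with mean-squared error $u<\infty$. Since $\mathbb EV^2=v$,

$$\begin{aligned}\mathbb E\,D\big(P_{UV|W}\,\|\,\gamma_{a(W)}\big)&=-h(X,Y|W)+\log(2\pi\sqrt{sv})+\frac u{2s}+\frac12\\&=I(X,Y;W)-L+\frac{u-s}{2s}.\end{aligned}\tag{11}$$

(a) Let $W=a(W)=\hat U$ be generated from $U$ alone, with $u\le s$. By (11) and convexity of relative entropy,

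$$I(U;\hat U)-L\ge D\big(P\,\|\,\mathbb E\gamma_{\hat U}\big).$$

The mixture $\mathbb E\gamma_{\hat U}$ belongs to $\mathcal A_t$. Taking the infimum over $\hat U$ proves the claim.

(b) If $P\in\mathcal A_t$, then $\hat U=\sqrt2\,\theta$ has distortion $s$ and $I(U;\hat U)=L$. Together with (a), this gives $\Gamma=0$.

Conversely, let $\Gamma=0$. By (a) and Pinsker's inequality, there are $Q_n\in\mathcal A_t$ converging to $P$ in total variation. Their characteristic functions have the form $\phi_n(\omega_1)e^{-(s\omega_1^2+v\omega_2^2)/2}$, where $\phi_n$ is a characteristic function. Hence $\phi_n$ converges pointwise to a continuous function. By Lévy's continuity theorem the limit is a characteristic function, so $P\in\mathcal A_t$.

(c) Let $u>s$ and let $\hat U$ have distortion at most $u$. The chain rule and (3) give

$$R_U(s)\le I(U;\hat U)+R_{U|\hat U}(s)\le I(U;\hat U)+\frac12\log\frac us.$$

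Thus $0\le R_U(s)-R_U(u)\le\frac12\log\frac us$. The right derivative of the convex function $R_U$ at $s$ is therefore $-\lambda/(2s)$ for some $\lambda\in[0,1]$. The corresponding supporting line is (5). ∎

## Appendix B: Proof of Theorem 2, Lower Bound

The maximal correlation of a pair $(X,Y)$ is at most $q$ if and only if

$$2\,\mathrm{Cov}\big(f(X),g(Y)\big)\le q\,\big(\mathrm{Var}f(X)+\mathrm{Var}\,g(Y)\big)\tag{12}$$

for all square-integrable $f$ and $g$.

### A. The optimal auxiliary variable

**Lemma 6.** *For $0<q\le1$, the functional*

$$\Phi(W):=I(X;Y|W)+q\,I(X,Y;W)$$

*has a minimizer $W^*$, and $\Phi(W^*)<\infty$. For almost every $w$, the maximal correlation of $P_{XY|W^*=w}$ is at most $q$.*

*Proof.* We first prove existence. Let $\mathcal P$ be the space of probability laws on $\mathbb R^2$ with the weak topology. The law $\Pi$ of the random measure $P_{XY|W}$ is a probability measure on $\mathcal P$ with barycenter $P$. Every such $\Pi$ arises in this way: take $W\sim\Pi$ and draw $(X,Y)$ from $W$. Moreover,

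$$\Phi(W)=\int\big[D(\mu\|\mu_X\otimes\mu_Y)+q\,D(\mu\|P)\big]\,\Pi(d\mu).$$

The integrand is nonnegative and lower semicontinuous, so the integral is lower semicontinuous in $\Pi$.

The set of $\Pi$ with barycenter $P$ is closed. To see that it is tight, choose compact sets $C_k$ with $P(C_k^c)\le\epsilon4^{-k}$. By Markov's inequality, the compact set $\{\mu:\mu(C_k^c)\le2^{-k}\text{ for all }k\ge1\}$ has $\Pi$-probability at least $1-\epsilon$. Prokhorov's theorem now gives a minimizer. The minimum is finite because a constant $W$ has $\Phi(W)=I(X;Y)<\infty$.

Next, note that whenever $I(X,Y;W)<\infty$,

$$\Phi(W)=I(X;Y)+(1+q)I(X,Y;W)-I(X;W)-I(Y;W).\tag{13}$$

Fix bounded continuous $f$ and $g$. Let a subscript $w$ denote conditioning on $W^*=w$, and let $F$ be the measurable set of $w$ for which (12) fails. Put

$$\phi=\mathbf 1_F(W^*)\,\big(f(X)+g(Y)-\mathbb E[f(X)+g(Y)\,|\,W^*]\big),$$

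$$\phi_1=\mathbb E[\phi\,|\,X,W^*],\qquad\phi_2=\mathbb E[\phi\,|\,Y,W^*].$$

For $w\in F$ we have $\mathbb E_w\phi^2>(1+q)(\mathrm{Var}_wf+\mathrm{Var}_wg)$. The Cauchy-Schwarz inequality gives

$$(\mathbb E_w\phi^2)^2=\big(\mathrm{Cov}_w(\phi_1,f)+\mathrm{Cov}_w(\phi_2,g)\big)^2\le\mathbb E_w[\phi_1^2+\phi_2^2]\,(\mathrm{Var}_wf+\mathrm{Var}_wg).$$

Combining the two,

$$\mathbb E_w[\phi_1^2+\phi_2^2]>(1+q)\,\mathbb E_w\phi^2\qquad\text{for }w\in F.\tag{14}$$

For small $\epsilon$, draw a bit $B$ with $\Pr[B=\pm1\,|\,X,Y,W^*]=(1\pm\epsilon\phi)/2$. Given $W^*$, this bit is uniform. A bit with probabilities $(1\pm x)/2$ has entropy $\log2-x^2/2+O(x^4)$. Since $\phi$ is bounded, (13) yields

$$\Phi(W^*,B)-\Phi(W^*)=\frac{\epsilon^2}2\,\mathbb E\big[(1+q)\phi^2-\phi_1^2-\phi_2^2\big]+O(\epsilon^4).$$

By (14), this contradicts minimality unless $F$ is a null set.

Finally, let $f$ and $g$ range over a countable uniformly dense subset of $C_0(\mathbb R)$. This set is dense in $L^2$ of every probability law on $\mathbb R$. Hence, outside a single null set of $w$, (12) holds for all square-integrable $f$ and $g$. ∎

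### B. Hypercontractivity under a maximal correlation constraint

We use two known facts.

The first concerns maximal correlation. A Gaussian pair with correlation $r\ge0$ has maximal correlation $r$ [18]. If $(X,Y)$ and $(X',Y')$ are independent, the maximal correlation between $(X,X')$ and $(Y,Y')$ is the larger of the two individual values [19].

The second is de Bruijn's identity [20], [16, Eq. (2.12)]. Let the random vector $Z$ have finite second moments, and let $G\sim\mathcal N(0,\Sigma)$ be independent of $Z$, with $\Sigma\succ0$. Define

$$Z_\tau=e^{-\tau}Z+\sqrt{1-e^{-2\tau}}\,G,\qquad\xi_\tau=Z_\tau-\frac{\mathbb E[G|Z_\tau]}{\sqrt{1-e^{-2\tau}}}.$$

Then

$$D(P_Z\|P_G)=\int_0^\infty\mathbb E\big[\xi_\tau^{\mathsf T}\Sigma^{-1}\xi_\tau\big]\,d\tau.\tag{15}$$

For $\Sigma=I$, the vector $\xi_\tau$ is the score of $Z_\tau$ relative to the standard Gaussian law, and (15) is the usual statement. The general case follows by a linear change of variables.

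**Lemma 7.** *Let $r\le q\le1$. Let $\mu$ be the law of a pair $(X,Y)$ with finite second moments, $\mathbb E[X+Y]=0$, and maximal correlation at most $q$. Then*

$$D\big(\mu_X\|\mathcal N(0,t)\big)+D\big(\mu_Y\|\mathcal N(0,t)\big)\le(1+rq)\,D\big(\mu\|\mathcal N(0,K)\big).\tag{16}$$

*Proof.* By scaling, assume $t=1$. Apply (15) with $Z=(X,Y)$ and $\Sigma=K$, and write $Z_\tau=(X_\tau,Y_\tau)$. Set

$$f=\mathbb E[\xi_{\tau,1}|X_\tau],\qquad g=\mathbb E[\xi_{\tau,2}|Y_\tau],\qquad\eta=(f,g)^{\mathsf T},\qquad J_\tau=\mathbb E[f^2+g^2].$$

By the tower property, $f$ and $g$ are the one-dimensional versions of $\xi_\tau$ for $X$ and $Y$. The left side of (16) therefore equals $\int_0^\infty J_\tau\,d\tau$.

The variable $X_\tau$ is a function of $(X,G_1)$, and $Y_\tau$ is a function of $(Y,G_2)$. Their maximal correlation is thus at most $\max\{q,r\}=q$. Also, $\mathbb Ef=e^{-\tau}\mathbb EX=-\mathbb Eg$. Hence

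$$2\,\mathbb E[fg]\le2\,\mathrm{Cov}(f,g)\le qJ_\tau,$$

so that $\mathbb E[\eta^{\mathsf T}K\eta]=J_\tau+2r\,\mathbb E[fg]\le(1+rq)J_\tau$. By the Cauchy-Schwarz inequality,

$$J_\tau^2=\big(\mathbb E[\xi_\tau^{\mathsf T}\eta]\big)^2\le\mathbb E[\xi_\tau^{\mathsf T}K^{-1}\xi_\tau]\;\mathbb E[\eta^{\mathsf T}K\eta].$$

It follows that $J_\tau\le(1+rq)\,\mathbb E[\xi_\tau^{\mathsf T}K^{-1}\xi_\tau]$. Integrating over $\tau$ gives (16). ∎

### C. Completion of the proof

For $W$ with $I(X,Y;W)<\infty$, define the finite quantities

$$\delta_c(W)=I(X,Y;W)-L,\qquad\delta_p(W)=\log(2\pi et)-h(X|W)-h(Y|W).$$

Since $sv=t^2(1-r^2)$,

$$I(X;Y|W)=\delta_c(W)-\delta_p(W)-\frac12\log(1-r^2).\tag{17}$$

Thus $\Phi$ differs from $(1+q)\delta_c-\delta_p$ by a constant.

With $\lambda$ from Lemma 1(c), choose

$$q=\frac r{r+\lambda(1-r)}\in[r,1],\qquad\text{so that}\qquad r(1-q)=\lambda q(1-r).\tag{18}$$

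Let $W^*$ be the minimizer in Lemma 6, and write $\delta_c^*=\delta_c(W^*)$ and $\delta_p^*=\delta_p(W^*)$. Put

$$u=\mathbb E[\mathrm{Var}(U|W^*)],\qquad d=\frac{u-s}{2s}.$$

Here $u>0$, because $U$ has a density and $I(U;W^*)<\infty$.

Given $W^*=w$, subtract $m(w)=\mathbb E[(X+Y)/2\,|\,W^*=w]$ from both $X$ and $Y$. For almost every $w$, the resulting law satisfies the hypotheses of Lemma 7. We average (16) over $w$.

By (11), the divergence on the right averages to $\delta_c^*+d$. Since

$$\mathbb E(X-m(W^*))^2+\mathbb E(Y-m(W^*))^2=u+v,$$

the left side averages to $\delta_p^*+\frac{u+v}{2t}-1=\delta_p^*+(1+r)d$. Therefore

$$\delta_p^*\le(1+rq)\,\delta_c^*-r(1-q)\,d.\tag{19}$$

For every $W$ with $I(X,Y;W)<\infty$, we now have

$$\begin{aligned}(1+q)\delta_c(W)-\delta_p(W)&\overset{(i)}\ge(1+q)\delta_c^*-\delta_p^*\\&\overset{(ii)}\ge q(1-r)\,\delta_c^*+r(1-q)\,d\\&\overset{(iii)}=q(1-r)\,(\delta_c^*+\lambda d)\\&\overset{(iv)}\ge q(1-r)\,\big(R_U(u)+\lambda d-L\big)\\&\overset{(v)}\ge q(1-r)\,\Gamma,\end{aligned}\tag{20}$$

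where (i) is the minimality of $W^*$; (ii) follows from (19); (iii) follows from (18); (iv) holds because $\mathbb E[U|W^*]$ reproduces $U$ with distortion $u$; and (v) is (5).

If $W$ is admissible, the left side of (3) gives $\delta_p(W)\ge0$. Then (20), together with $q\ge r$ and $\Gamma\ge0$, yields

$$I(X,Y;W)-L\ge\frac{q(1-r)}{1+q}\,\Gamma\ge\frac{r(1-r)}{1+r}\,\Gamma.$$

This proves (6).

If instead $W$ meets the constraint in (8), then (17) gives $\delta_p(W)\ge\delta_c(W)$. In that case (20) yields $\delta_c(W)\ge(1-r)\Gamma$, which proves (8). ∎

## Appendix C: Proof of Theorem 2, Upper Bound

Let $W=\hat U$ be generated from $U$ alone, with $\mathbb E(U-\hat U)^2\le s$. Then $I(X,Y;W)=I(U;\hat U)$, so it suffices to show that $W$ is admissible.

Estimating both $X$ and $Y$ by $\hat U/\sqrt2$ gives the errors

$$d_\pm=\tfrac12\,\mathbb E(U-\hat U\pm V)^2,\qquad d_++d_-\le s+v=2t.$$

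By (3),

$$R_{X|W}(\Delta)+R_{Y|W}(\Delta)\le\frac12\log^+\frac{d_+}\Delta+\frac12\log^+\frac{d_-}\Delta.\tag{21}$$

If $\mathbb E[V|U]=0$, then $d_+=d_-\le t$, and (21) is at most $\log(t/\Delta)=R_p$.

Now suppose $R_p\ge\log2$. If both errors are at least $\Delta$, concavity of the logarithm bounds (21) by $R_p$. Otherwise one term vanishes, and (21) is at most $\frac12\log(2t/\Delta)=\frac12(R_p+\log2)\le R_p$. ∎

## Appendix D: Proof of Theorem 3

By Theorem 2, the ratio lies in $[c,1]$. We construct sources approaching each end.

### A. The infimum

Let $\varphi(x)=\frac12(x-1-\log x)$ and fix $b\in(s,1+\rho)$. Put

$$x=1-(1+r)\epsilon,\qquad y=1-(1-r)\epsilon,\qquad z=\frac{xs+yv}{2t}=1-(1+r^2)\epsilon.$$

Take $\epsilon>0$ small enough that $x>0$ and $zt>\Delta$, which is possible because $R_p>0$. We first let a parameter $p$ tend to zero with $\epsilon$ fixed.

Let $S\sim\mathrm{Bernoulli}(p)$. Given $S=i$, let $(U,V)\sim P_i$, where

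$$P_0=\mathcal N(m_0,b)\otimes\mathcal N(0,v_p),\qquad P_1=\mathcal N(m_1,xs)\otimes\mathcal N(0,yv).$$

Here $m_0=-pM$ and $m_1=(1-p)M$, while $v_p$ and $M>0$ are defined by

$$(1-p)v_p+pyv=v,\qquad p(1-p)M^2=1+\rho-(1-p)b-pxs.$$

The source is exchangeable, with zero means, unit variances and correlation $\rho$. Moreover $M^2=\Theta(1/p)$. Since $h(U,V)\ge h(U,V|S)$, we have $\liminf_{p\to0}L\ge\frac12\log(b/s)>0$.

*An upper bound on $R_c(R_p)-L$.* Put $t_p=t\,z^{-p/(1-p)}$ and $s_p=2t_p-v_p$. Then $t_p>\Delta$, and $0<s_p<b$ for small $p$. Given $S=0$, write $U$ as the sum of a Gaussian variable $W_0$ and an independent $\mathcal N(0,s_p)$ noise, both independent of $V$. Given $S=1$, set $W_0=0$. Let $W=(S,W_0)$.

Given $W$, each of $X$ and $Y$ is Gaussian, with variance $t_p$ if $S=0$ and $zt$ if $S=1$. Hence

$$R_{X|W}(\Delta)+R_{Y|W}(\Delta)\le(1-p)\log\frac{t_p}\Delta+p\log\frac{zt}\Delta=R_p,$$

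and $W$ is admissible. We have the expansions

$$\frac{v_p}v=1+p(1-y)+O(p^2),\qquad\frac{s_p}s=1-p\,\frac{2\log z+(1-r)(1-y)}{1+r}+O(p^2).$$

Using these and $2(z-1)=(1+r)(x-1)+(1-r)(y-1)$, we obtain

$$\begin{aligned}R_c(R_p)-L&\le\log(2\pi e\sqrt{sv})-h(U,V|W)\\&=-\frac{1-p}2\log\frac{s_pv_p}{sv}-\frac p2\log(xy)\\&=p\Big[\varphi(x)+\varphi(y)-\frac2{1+r}\varphi(z)\Big]+O(p^2).\end{aligned}\tag{22}$$

*A lower bound on $\Gamma$.* Define

$$\ell=\log\frac{dP_1}{d\gamma_{m_1}},\qquad\hat S=\mathbf 1\{U>m_1-M/2\},\qquad\psi=\hat S\,\ell.$$

Then $\mathbb E_P[S\ell]=p\,(\varphi(x)+\varphi(y))$. The function $\ell$ is quadratic, with $L^2(P)$ norm $O(M^2)$, and $\Pr[\hat S\ne S]=e^{-\Omega(M^2)}$. By the Cauchy-Schwarz inequality,

$$\mathbb E_P\psi=p\,\big(\varphi(x)+\varphi(y)\big)+o(p).$$

For every $a$, a Gaussian integration gives $\mathbb E_{\gamma_a}e^\ell=e^{-(1-x)(a-m_1)^2/(2s)}$. Therefore

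$$\mathbb E_{\gamma_a}e^\psi\le\gamma_a\{U\le m_1-M/2\}+e^{-(1-x)(a-m_1)^2/(2s)}.$$

Both terms are at most one. The first is $e^{-\Omega(M^2)}$ when $|a-m_1|\le M/4$, and the second is $e^{-\Omega(M^2)}$ otherwise. Hence $\mathbb E_Qe^\psi\le1+o(p)$, uniformly over $Q\in\mathcal A_t$.

Lemma 1(a) and the Donsker-Varadhan inequality $D(P\|Q)\ge\mathbb E_P\psi-\log\mathbb E_Qe^\psi$ now give

$$\Gamma\ge p\,\big(\varphi(x)+\varphi(y)\big)-o(p).\tag{23}$$

In particular, $\Gamma>0$ for small $p$.

Combining (22) and (23),

$$\limsup_{p\to0}\frac{R_c(R_p)-L}\Gamma\le1-\frac2{1+r}\cdot\frac{\varphi(z)}{\varphi(x)+\varphi(y)}.$$

As $\epsilon\to0$, we have $\varphi(z)\sim(1+r^2)^2\epsilon^2/4$ and $\varphi(x)+\varphi(y)\sim(1+r^2)\epsilon^2/2$. The right side therefore tends to

$$1-\frac{1+r^2}{1+r}=\frac{r(1-r)}{1+r}.$$

### B. The supremum

Let $P_G$ be the Gaussian source with correlation $\rho$. Its common rate is $R_G=\frac12\log\frac{1+\rho}s>0$. Choose $\alpha\in(0,1)$ with $\alpha^2<R_G$, and an even function $k:\mathbb R\to\{\pm1\}$ with $\mathbb E_{P_G}k(V)=0$. Define the source $P_\omega$ by

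$$\frac{dP_\omega}{dP_G}=1+\alpha\sin(\omega U)\,k(V).$$

This source is exchangeable, and $U$ and $V$ keep their Gaussian marginals. Hence its covariance is that of $P_G$, $R_U(s)=R_G$, and $\Gamma=D(P_\omega\|P_G)$.

Bounding relative entropy by the $\chi^2$-divergence gives $\Gamma\le\alpha^2$, so $L>0$. Pinsker's inequality gives

$$\Gamma\ge\frac{\alpha^2}2\big(\mathbb E\sin^2(\omega U)\big)^2\longrightarrow\frac{\alpha^2}8\qquad(\omega\to\infty).$$

By the Riemann-Lebesgue lemma, $P_\omega\to P_G$ weakly. The second moments agree, so the convergence also holds in quadratic Wasserstein distance. Thus we can couple $(X,Y)\sim P_\omega$ with $(X',Y')\sim P_G$ so that $\mathbb E(X-X')^2+\mathbb E(Y-Y')^2\le\epsilon_\omega^2$, where $\epsilon_\omega\to0$.

Let $W$ be admissible for $(X,Y)$, and form the Markov chain $(X',Y')-(X,Y)-W$. By data processing and the triangle inequality, $W$ is admissible for $(X',Y')$ at distortion $(\sqrt\Delta+\epsilon_\omega)^2$, and $I(X',Y';W)\le I(X,Y;W)$. Applying (4) to the Gaussian source at that distortion gives $\liminf_{\omega\to\infty}R_c(R_p)\ge R_G$. Consequently,

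$$\frac{R_c(R_p)-L}\Gamma=1-\frac{R_G-R_c(R_p)}\Gamma\longrightarrow1.\qquad∎$$

## Appendix E: Proof of Theorem 5

Put $A=\sqrt2\,\theta$, $s_0=2t_0-v$ and $\epsilon=s-s_0=2(t-t_0)$. Then $U$ is the sum of $A$ and an independent $\mathcal N(0,s_0)$ noise.

(a) If $P\in\mathcal A_t$, dividing characteristic functions shows that $A$ has a Gaussian component of variance $\epsilon>0$. This is excluded, so $\Gamma>0$ by Lemma 1(b). Theorem 2 gives the remaining inequalities.

(b) Since $\sigma_\theta^2<\rho$, the constant $c$ has a positive limit as $t\downarrow t_0$. By Theorem 2, it suffices to show that $\Gamma=\Theta(\epsilon^2)$. Let $a_1<\dots<a_n$ be the values of $A$.

*Lower bound.* Fix $0<\omega<2\pi/(a_n-a_1)$, and define

$$T(a)=\prod_{j=1}^n\big(1-\cos\omega(a-a_j)\big)=\sum_{|k|\le n}b_ke^{ik\omega a},\qquad\tilde T(a)=\sum_{|k|\le n}b_k\,e^{sk^2\omega^2/2}e^{ik\omega a}.$$

Then $T\ge0$, $T(a_j)=0$ and $T''(a_j)>0$. The function $\tilde T$ is real, and it is bounded uniformly for $s$ near $s_0$.

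Since $\mathbb E_{\gamma_a}\tilde T(U)=T(a)$, we have $\mathbb E_Q\tilde T(U)\ge0$ for all $Q\in\mathcal A_t$. On the other hand,

$$\mathbb E_P\tilde T(U)=\sum_{|k|\le n}b_k\,e^{\epsilon k^2\omega^2/2}\,\mathbb Ee^{ik\omega A}=-\frac\epsilon2\,\mathbb ET''(A)+O(\epsilon^2).$$

The total variation distance from $P$ to $\mathcal A_t$ is therefore $\Omega(\epsilon)$. Pinsker's inequality and Lemma 1(a) give $\Gamma=\Omega(\epsilon^2)$.

*Upper bound.* For small $\epsilon$, let $\beta=\epsilon/(2\,\mathrm{Var}A)$, and let $(U,\hat U)$ have the law

$$\pi_\beta=(1-\beta)P_{UA}+\beta\,P_U\otimes P_A.$$

Its marginals are $P_U$ and $P_A$, and its distortion is $s_0+2\beta\,\mathrm{Var}A=s$. Under $\pi_0$, the conditional law of $U$ is $\mathcal N(\hat U,s_0)$. Hence

$$D(\pi_\beta\|\pi_0)=-h(U|\hat U)+\frac12\log(2\pi s_0)+\frac s{2s_0}=I(U;\hat U)-L+\varphi(s/s_0)\ge\Gamma,$$

where $\varphi\ge0$ is as in Appendix D. Finally,

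$$D(\pi_\beta\|\pi_0)\le\beta^2\chi^2(\pi_1\|\pi_0)\le\beta^2e^{(a_n-a_1)^2/s_0},$$

by convexity of the $\chi^2$-divergence and the formula $\chi^2(\mathcal N(a,s_0)\|\mathcal N(a',s_0))=e^{(a-a')^2/s_0}-1$. Thus $\Gamma=O(\epsilon^2)$. ∎

## References

[1] R. M. Gray and A. D. Wyner, "Source coding for a simple network," *Bell Syst. Tech. J.*, vol. 53, 1974.

[2] G. Xu, W. Liu, and B. Chen, "A lossy source coding interpretation of Wyner's common information," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[3] K. Viswanatha, E. Akyol, and K. Rose, "The lossy common information of correlated sources," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[4] E. Sula and M. Gastpar, "The Gray-Wyner network and Wyner's common information for Gaussian sources," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[5] L. Yu, "Gray-Wyner and mutual information regions for doubly symmetric binary sources and Gaussian sources," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

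[6] E. Sula and M. Gastpar, "Shannon bounds on lossy Gray-Wyner networks," in *Proc. IEEE ISIT*, 2022, pp. 1414–1419; arXiv:2202.01260.

[7] M. Gastpar and E. Sula, "Shannon bounds for quadratic rate-distortion problems," arXiv:2409.14822, 2024.

[8] P. Yang and B. Chen, "Wyner's common information in Gaussian channels," in *Proc. IEEE ISIT*, 2014.

[9] T. Berger, *Rate Distortion Theory*. Prentice-Hall, 1971.

[10] E. Sula and M. Gastpar, "Lower bound on Wyner's common information," arXiv:2102.08157, 2021.

[11] C. Nair, "An extremal inequality related to hypercontractivity of Gaussian random variables," in *Proc. ITA Workshop*, 2014.

[12] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, 1976.

[13] C. Nair, "Equivalent formulations of hypercontractivity using information measures," in *Proc. Int. Zurich Seminar*, 2014.

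[14] L. Yu, H. Li, and C. W. Chen, "Generalized common informations: Measuring commonness by the conditional maximal correlation," arXiv:1610.09289.

[15] E. A. Carlen and D. Cordero-Erausquin, "Subadditivity of the entropy and its relation to Brascamp-Lieb type inequalities," *Geom. Funct. Anal.*, vol. 19, 2009.

[16] M. Fathi, E. Indrei, and M. Ledoux, "Quantitative logarithmic Sobolev inequalities and stability estimates," arXiv:1410.6922.

[17] R. Eldan, J. Lehec, and Y. Shenfeld, "Stability of the logarithmic Sobolev inequality via the Föllmer process," arXiv:1903.04522.

[18] H. O. Lancaster, "Some properties of the bivariate normal distribution considered in the form of a contingency table," *Biometrika*, vol. 44, 1957.

[19] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

[20] E. A. Carlen and A. Soffer, "Entropy production by block variable summation and central limit theorems," *Commun. Math. Phys.*, vol. 140, 1991.
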